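# The Price of Unknown Dynamics in Non-Stationary Bandits Driven by Irreversible Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive sampling has small regret when lasting information arrives slowly, provided that it is given the dynamics of the environment. We determine the cost of not being given them. Rewards lie in $[0,1]$ and are driven by an unknown stationary Markov chain that actions do not affect. Regret is measured against the best forecast based on the past of a signal, such as the state or the full reward vector. Suppose the signal has predictive information rate at most $\delta$, and the law of one transition is within squared Hellinger distance $\sigma$ of its time reversal. With $K$ actions, no contexts, $\delta\le 1/K$, $\sigma\le1$ and a horizon of at least $1/\delta$, we prove that the minimax regret per timestep is
$$\sqrt{K\delta}+(K\delta)^{1/3}\sigma^{1/6}+\sigma,$$
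up to a factor $O(\log(K/\delta))$ in each direction. For lazy chains, the same holds without the last term. No assumption is made on the number of states or the mixing time. A fixed-share algorithm that never models the dynamics attains the rate, and its guarantee extends to linear contextual bandits. The main step is a dimension-free bound on how fast an optimal forecast can move.

## 1 Introduction

Recommendation and advertising systems face preferences that drift, jump and cycle with the seasons. Liu et al. (2023) observed that an agent in such an environment should pay only for information that will stay useful, and designed predictive sampling accordingly. Zhu et al. (2023) carried the idea to contextual bandits. Their algorithm, NeuralPES, trains a sequence model to forecast the reward parameter $\theta_t\in\mathbb R^d$. For an idealized version, LinPS, they give the long-run regret bound $\sqrt{d\,\mathbb I(\theta_3;\theta_2\mid\theta_1)/2}$.

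Two assumptions separate that bound from its motivation. First, LinPS is given the law of $\{\theta_t\}$, although the sequence model is there because this law is unknown. Second, $\{\theta_t\}$ must be a reversible Markov chain. This excludes seasons, which come in a definite order. We ask what can be guaranteed when both assumptions are removed.

The answer depends on two numbers. One is the predictive information rate $\Delta$, which generalizes $\mathbb I(\theta_3;\theta_2\mid\theta_1)$. The other is the *irreversibility* $\kappa$ of the chain, which is at most its entropy production rate. For bounded rewards driven by a stationary, exogenous Markov chain, we prove the following.

1. **A speed limit for forecasts** (Theorem 1). We bound the movement of the optimal reward forecast in terms of $\Delta$ and $\kappa$ alone.
2. **A regret bound that needs no model** (Theorem 2). A fixed-share algorithm turns this limit into a regret bound for contextual bandits, given a finite class containing nearly greedy decision rules.
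3. **Matching lower bounds** (Theorem 3). Without contexts, and for horizons of at least $1/\Delta$, the bound is minimax optimal up to logarithms, jointly in $K$, $\Delta$ and $\kappa$.

Table 1 shows the resulting regimes. An agent that knows a finite chain has long-run regret $O(\sqrt{K\Delta})$ in all of them (Proposition 1). The excess over $\sqrt{K\Delta}$ is therefore the worst-case value of knowing the dynamics.

| Irreversibility | All chains | Lazy chains |
|---|---|---|
| $\kappa\le K\Delta$ | $\sqrt{K\Delta}$ | $\sqrt{K\Delta}$ |
| $K\Delta\le\kappa\le(K\Delta)^{2/5}$ | $(K\Delta)^{1/3}\kappa^{1/6}$ | $(K\Delta)^{1/3}\kappa^{1/6}$ |
| $(K\Delta)^{2/5}\le\kappa\le1$ | $\kappa$ | $(K\Delta)^{1/3}\kappa^{1/6}$ |

*Table 1: Minimax regret per timestep with unknown dynamics, up to logarithms, in the setting of Theorem 3.*

## 2 Related Work

**Information-Theoretic Analysis of Non-Stationary Bandits.** Liu et al. (2023) and Zhu et al. (2023) bound regret by predictive information, building on Russo and Van Roy (2016). Min and Russo (2023) and Song et al. (2026) use the entropy of the sequence of optimal actions. The agents in these bounds know the law of the environment, and Liu et al. name this reliance as a direction for further work. Min and Russo also bound their information measures by switch counts and variation budgets. We go in the opposite direction and derive slow movement from an information bound.

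**Learning by Forgetting.** Fixed share (Herbster and Warmuth, 1998) and its bandit versions Exp3.S (Auer et al., 2002) and Exp4.S (Luo et al., 2018) compete with comparators that switch rarely. Zhang (2026) removes the need to know the number of switches against an oblivious adversary. Besbes et al. (2014) obtain cube-root rates under a variation budget. We use the fixed-share algorithms essentially unchanged. Our contribution is to show that a suitable comparator exists when neither a switching budget nor a variation budget is assumed.

**Predictive Information and Irreversibility.** The predictive information rate is closely related to dual total correlation (Abdallah and Plumbley, 2012). Austin (2020) shows that measures with small dual total correlation are mixtures of near-product measures in a transport metric. We need Hellinger control, which we derive from the product test of Harrow and Montanaro (2013), as analyzed by Soleimanifar and Wright (2022). The principle that a precise clock must be irreversible comes from thermodynamic uncertainty relations (Barato and Seifert, 2015; Oberreiter et al., 2022). Our Lemma 2 is an inequality in that spirit. Its reversible case is related to the Markov type of Hilbert space (Ball, 1992).

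## 3 Contextual Bandits

Let $\mathcal C$ be a finite set of contexts and $\mathcal A$ a set of $K\ge2$ actions. Logarithms are natural, and $C,c>0$ denote absolute constants that may change from line to line. We write $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance.

**Definition 1 (Markov-Driven Bandit).** A Markov-driven bandit consists of:

- a stationary Markov chain $\{X_t\}_{t\in\mathbb Z}$ on a standard Borel space $\mathcal X$, with kernel $P$;
- signals $Z_t$ in a standard Borel space $\mathcal Z$, drawn from a fixed kernel applied to $X_t$, independently given the chain;
- reward vectors $R_t\in[0,1]^{\mathcal C\times\mathcal A}$, drawn from a fixed kernel applied to $Z_t$, independently given the chain and the signals;
- an arbitrary deterministic sequence of contexts $\{C_t\}$.

Random contexts that are independent of everything else are covered by conditioning. The agent sees neither $X_t$ nor $Z_t$. The signal serves to define the *forecast*
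$$m_t=\mathbb E[R_t\mid Z_{<t}]\in[0,1]^{\mathcal C\times\mathcal A}.$$

**Example 1 (Linear Contextual Bandit).** Let $\mathbb E[R_t(c,a)\mid X_t]=\phi(c,a)^\top\theta_t$, where $\phi$ is a known map into $\mathbb R^d$ and $\theta_t$ is a function of $X_t$. Then $m_t$ lies in a known linear space of dimension at most $d$.

### 3.1 Predictive Information and Irreversibility

**Definition 2.** The *predictive information rate* and the *irreversibility* are
$$\Delta=\max\big\{\mathbb I(Z_0;Z_{>0}\mid Z_{<0}),\ \mathbb I(Z_0;Z_{<0}\mid Z_{>0})\big\},\qquad \kappa=h^2\big(\mathrm{Law}(X_0,X_1),\mathrm{Law}(X_1,X_0)\big).$$
The chain is *lazy* if $P(x,\{x\})\ge1/2$ for all $x$. We set $\kappa_\circ=0$ for lazy chains and $\kappa_\circ=\kappa$ otherwise.

We assume $\Delta<\infty$. The two terms in its definition agree if the chain is reversible. They also agree if $\mathcal Z$ is finite, since both then equal the entropy rate minus $\mathbb H(Z_0\mid Z_{\ne0})$. The choice $Z_t=X_t=\theta_t$ makes the first term $\mathbb I(\theta_3;\theta_2\mid\theta_1)$, as in Zhu et al. (2023). The choice $Z_t=R_t$ gives the steady-state form of the predictive information of Liu et al. (2023).

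The irreversibility lies in $[0,2]$ and vanishes exactly for reversible chains. It is at most the Kullback–Leibler divergence between the same two laws, which is the entropy production rate.

### 3.2 Policy and Performance

At each timestep $t=1,\dots,T$, a policy $\pi$ selects $A_t$ using the context $C_t$, the history $H_t$ of earlier contexts, actions and observed rewards, and private randomness. It then observes $R_t(C_t,A_t)$.

**Definition 3 (Regret).**
$$\mathrm{Regret}(T;\pi)=\sum_{t=1}^T\mathbb E\Big[\max_{a}m_t(C_t,a)-R_t(C_t,A_t)\Big].$$

Every policy satisfies $\mathbb E R_t(C_t,A_t)=\mathbb E\,m_t(C_t,A_t)$, so each summand is nonnegative. A regret bound therefore also bounds the shortfall against the Bayes-optimal policy that knows the dynamics. When $Z_t=X_t=\theta_t$, this is the regret of Zhu et al. (2023).

## 4 Learning without a Sequence Model

### 4.1 Interleaved Fixed Share

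Let $\mathcal G$ be a finite class of decision rules $g:\mathcal C\to\mathcal A$. Call $\mathcal G$ *nearly greedy* if, almost surely, some $g\in\mathcal G$ satisfies
$$m_0(c,g(c))\ge\max_am_0(c,a)-1/T\quad\text{for all }c\in\mathcal C.$$
Without contexts, $\mathcal G=\mathcal A$ is nearly greedy. In Example 1, take the greedy rules of a $1/(2T)$-net, in the supremum norm, of the $[0,1]$-valued linear reward functions. This gives a nearly greedy class with $|\mathcal G|\le(5T)^d$.

**Algorithm 1 (Interleaved Exp4.S).** *Input:* horizon $T$, class $\mathcal G$, step size $\eta$. Initialize $w^0$ and $w^1$ to the uniform distribution on $\mathcal G$. At timestep $t$, with $w=w^{t\bmod2}$:

1. **Sample** $A_t$ from $p(a)=\sum_{g:g(C_t)=a}w(g)$.
2. **Estimate** the losses $\hat y(g)=(1-R_t(C_t,A_t))\,\mathbf 1\{g(C_t)=A_t\}/p(A_t)$.
3. **Update** $w(g)\leftarrow w(g)e^{-\eta\hat y(g)}$ and normalize.
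4. **Forget:** $w(g)\leftarrow(1-1/T)w(g)+1/(T|\mathcal G|)$.

Odd and even timesteps are handled separately because even a reversible chain can alternate deterministically between two states. Each timestep costs $O(K+|\mathcal G|)$ operations.

### 4.2 Theoretical Insights and Analysis

#### 4.2.1 Predictable Change Requires a Clock

We begin with an informal account of the exponents. When $\Delta$ is small, the forecasts for roughly the next $N=1/\Delta$ timesteps are already known to accuracy about $\sqrt\Delta$. If they are to follow a schedule known in advance, the chain must keep time. A chain of irreversibility $\kappa$ typically accumulates a timing error of at least $\sqrt{N/\kappa}$ over $N$ timesteps. The forecast can move by only about $\sqrt\Delta$ during that long, so its speed is at most about $\Delta\sqrt\kappa$. Tracking a target of speed $v$ with $K$ actions costs $(Kv)^{1/3}$ per timestep, which gives the middle term. The exception is a nearly deterministic clock, which can run for only a fraction $O(\kappa)$ of the time.

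Our first theorem is the precise statement.

**Theorem 1 (Speed Limit for Forecasts).** *In every Markov-driven bandit, for all integers $L\ge1$ and reals $u\ge1$,*
$$\mathbb E\min\Big\{1,\frac1u\sum_{k=1}^L\|m_{2k}-m_0\|_\infty^2\Big\}\le C\Big(L\Delta+L\Big(\frac{\kappa\Delta^2}{u}\Big)^{1/3}+\sqrt{\kappa\Delta}+\kappa_\circ\Big).$$

The constant does not depend on the number of states, contexts or actions. The coefficient of $L$ acts as a rate of change points: it bounds how often the forecast accumulates squared movement $u$.

#### 4.2.2 Regret Bounds

**Theorem 2 (Regret Bound with Unknown Dynamics).** *Let $T\ge3$, let $\mathcal G$ be nearly greedy, and put $\Gamma=K\log(|\mathcal G|T)$. With a step size depending only on $K,|\mathcal G|,T,\Delta,\kappa$, Algorithm 1 satisfies*
$$\frac{\mathrm{Regret}(T)}{T}\le C\Big(\sqrt{\frac\Gamma T}+\sqrt{\log T}\,\Big[\sqrt{\Gamma\Delta}+(\Gamma\Delta)^{1/3}\kappa^{1/6}\Big]+\kappa_\circ\Big).$$
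*Upper bounds on $\Delta$ and $\kappa$ may replace them in both the step size and the conclusion.*

In Example 1, $\Gamma=O(Kd\log T)$. At one extreme, $\kappa=0$, the bound is $\tilde O(\sqrt{Kd(\Delta+1/T)})$. For $T\ge1/\Delta$ this is within a factor $\tilde O(\sqrt K)$ of the long-run LinPS bound. At the other extreme, a lazy chain may be as irreversible as it likes, and the regret per timestep is still $\tilde O((Kd\Delta)^{1/3}+\sqrt{Kd/T})$.

Without contexts, the algorithm of Zhang (2026) makes tuning unnecessary.

**Corollary 1 (No Tuning).** *Without contexts, one policy, given only $K$ and $T$, satisfies the following in every Markov-driven bandit:*
$$\frac{\mathrm{Regret}(T)}T\le\mathrm{polylog}(KT)\Big(\sqrt{K/T}+\sqrt{K\Delta}+(K\Delta)^{1/3}\kappa^{1/6}+\kappa_\circ\Big).$$

We now state the main result. Let $\mathcal R=\inf_\pi\sup\mathrm{Regret}(T;\pi)/T$, where the supremum runs over all Markov-driven bandits with $K$ actions, no contexts, $\Delta\le\delta$ and $\kappa\le\sigma$. Define $\mathcal R_{\rm lazy}$ in the same way, using only lazy chains.

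**Theorem 3 (Minimax Regret).** *Let $K\ge2$, $0<\delta\le1/K$, $0\le\sigma\le1$ and $T\ge1/\delta$. Put*
$$\Lambda=\log(K/\delta),\qquad\Psi=\sqrt{K\delta}+(K\delta)^{1/3}\sigma^{1/6}.$$
*Then*
$$\frac{\Psi+\sigma}{C\Lambda}\le\mathcal R\le C\Lambda(\Psi+\sigma)\qquad\text{and}\qquad\frac{\Psi}{C\Lambda}\le\mathcal R_{\rm lazy}\le C\Lambda\Psi.$$
*The lower bounds use finite chains whose number of states is at most polynomial in $T$.*

For comparison, the argument of Liu et al. (2023) gives the following bound for an informed agent. One extra step takes the place of reversibility.

**Proposition 1 (Known Dynamics).** *If $\mathcal X$ is finite, a policy that knows the law of the environment achieves*
$$\frac{\mathrm{Regret}(T)}T\le\sqrt{\frac K2\Big(\Delta+\frac{\log|\mathcal X|}T\Big)}+2\sqrt\Delta.$$

On the hard instances of Theorem 3, this is $O(\sqrt{K\delta}+\sqrt{K\log T/T})$. The two terms involving $\sigma$ therefore come from ignorance of the dynamics.

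## 5 Hard Environments

Each term of Theorem 3 is forced by a simple environment. Appendix A.3 sets the parameters.

**Abrupt changes.** The state $X_t\in\mathcal A$ is redrawn uniformly with probability $q$ at each timestep. Rewards are independent Bernoulli variables with means $\frac12+b\mathbf 1\{a=X_t\}$, and $Z_t=X_t$. This forces the term $\sqrt{K\delta}$.

**Seasons with random timing.** The state moves one site forward on a long cycle with probability $p$, and otherwise stays put. The cycle is divided into arcs of $n$ sites, and arc $i$ has a favored action $J_i$. At the real position $x=(i+y)n$, with $y\in[0,1)$, define
$$\mu_a(x)=\tfrac12+2b\min\{y,1-y\}\,\mathbf 1\{a=J_i\}.$$
Rewards are independent Bernoulli variables with means $\mu_a(X_t)$, and $Z_t=R_t$. An informed agent needs only to track the phase. An uninformed agent must find the favored action of each season. This forces the term $(K\delta)^{1/3}\sigma^{1/6}$.

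**A fixed schedule.** With probability $\sigma/2$, the state moves deterministically around a long cycle. Each site pays $1$ for one favored action and $0$ for the others. With the remaining probability, the state is a fixed point that pays nothing. Here $Z_t=X_t$. This forces the term $\sigma$.

The cycles grow with $T$. The lower bounds thus concern guarantees that hold uniformly over environments, and they do not prevent an agent from eventually learning one fixed chain.

## 6 Conclusion and Future Work

Several questions remain. Our lower bounds have no contexts, so the optimal dependence on $d$ in Example 1 is open. In that example Algorithm 1 takes time exponential in $d$, and a version based on regression oracles would be valuable. Our proof that the middle term is necessary uses $Z_t=R_t$, and we do not know whether it is necessary when $Z_t=X_t$.

For bandits without contexts, we have determined the minimax cost of unknown Markov dynamics, up to logarithms, as a function of predictive information and irreversibility. Knowledge of the dynamics begins to matter in the worst case once $\kappa$ exceeds about $K\Delta$. An agent that lacks this knowledge attains the best possible uniform rate by forgetting.

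## References

- Abdallah, S. and Plumbley, M. (2012). A measure of statistical complexity based on predictive information with application to finite spin systems. *Physics Letters A*, 376.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.
- Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56. arXiv:1809.10272.
- Ball, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2.
- Barato, A. and Seifert, U. (2015). Thermodynamic uncertainty relation for biomolecular processes. *Physical Review Letters*, 114.
- Besbes, O., Gur, Y., and Zeevi, A. (2014). Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards. arXiv:1405.3316.
- Harrow, A. and Montanaro, A. (2013). Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 60.
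- Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning*, 32.
- Jacod, J. and Shiryaev, A. (2003). *Limit Theorems for Stochastic Processes*. Springer.
- Liu, Y., Kuang, X., and Van Roy, B. (2023). Non-stationary bandit learning via predictive sampling. arXiv:2205.01970.
- Luo, H., Wei, C.-Y., Agarwal, A., and Langford, J. (2018). Efficient contextual bandits in non-stationary worlds. *COLT*.
- Min, S. and Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.
- Oberreiter, L., Seifert, U., and Barato, A. (2022). Universal minimal cost of coherent biochemical oscillations. *Physical Review E*, 106.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.
- Soleimanifar, M. and Wright, J. (2022). Testing matrix product states. arXiv:2201.01824.
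- Song, Y., Russo, A., and Pacchiano, A. (2026). Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981.
- Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- Zhu, Z., Liu, Y., Kuang, X., and Van Roy, B. (2023). Non-stationary contextual bandit learning via neural predictive ensemble sampling. arXiv:2310.07786.

## A Technical Proofs

Write $\mathrm{BC}(\mu,\nu)=1-h^2(\mu,\nu)/2$ for the Bhattacharyya coefficient. We use the standard inequalities $\mathrm{TV}\le h$, $h^2\le\mathrm{KL}$ and $\mathrm{BC}\ge e^{-\mathrm{KL}/2}$. Single bars $|\cdot|$ around a vector denote its Euclidean or Hilbert norm.

### A.1 Proof of Theorem 1

We first embed forecasts in a Euclidean space. Given a law $\mu$ on $\mathcal Z$, draw a signal from $\mu$, then a reward vector, and then round each coordinate at random to $\{0,1\}$ without bias. Let $\psi(\mu)$ be the entrywise square root of the resulting probability vector on $\{0,1\}^{\mathcal C\times\mathcal A}$. By data processing, $|\psi(\mu)-\psi(\nu)|\le h(\mu,\nu)$. Define
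$$q_t=\psi\big(\mathbb P(Z_t\in\cdot\mid Z_{<t})\big),\qquad q_t'=\psi\big(\mathbb P(Z_t\in\cdot\mid Z_{>t})\big),\qquad m_t'=\mathbb E[R_t\mid Z_{>t}].$$
Since $\mathrm{TV}\le h$,
$$\|m_s-m_t\|_\infty\le|q_s-q_t|\qquad\text{and}\qquad\|m_t-m_t'\|_\infty\le|q_t-q_t'|.\tag{1}$$
Both one-sided conditional laws of $Z_t$ are within expected squared Hellinger distance $\Delta$ of $\mathbb P(Z_t\in\cdot\mid Z_{\ne t})$. Hence
$$\mathbb E|q_t-q_t'|^2\le4\Delta.\tag{2}$$

The first lemma shows that a whole block of forecasts is nearly known in advance.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ take values in $\mathcal Z$, let $\mu_k$ be the conditional law of $Y_k$ given $Y_{<k}$, and let $D=\sum_k\mathbb I(Y_k;Y_{>k}\mid Y_{<k})<\infty$. There are deterministic unit vectors $u_1,\dots,u_n$ such that*
$$\mathbb E\min\Big\{1,\sum_k|\psi(\mu_k)-u_k|^2\Big\}\le36D.$$

*Proof.* We use the following form of the product test (Harrow and Montanaro, 2013; Soleimanifar and Wright, 2022, Theorem 15). Let $\xi$ be a unit vector in a tensor product of $n$ Hilbert spaces. Let $\rho_S$ be its reduced density operator on the factors in $S\subseteq[n]$, and let $\beta$ be the supremum of $|\langle\xi,v_1\otimes\dots\otimes v_n\rangle|$ over unit vectors $v_k$. Then
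$$2^{-n}\sum_S\operatorname{tr}\rho_S^2\le\tfrac23+\tfrac13\beta^4.\tag{3}$$
The left side is the acceptance probability of the test. Both sides are continuous in $\xi$, so the finite-dimensional statement extends to separable spaces.

*Step 1: the joint law $\mu$ is close to a product.* For every $S$ we have $\mathbb I(Y_S;Y_{S^c})\le D$. Indeed, by symmetry we may assume $1\in S$, and then
$$\mathbb I(Y_S;Y_{S^c})\le\mathbb I(Y_1;Y_{>1})+\mathbb I(Y_{S\setminus\{1\}};Y_{S^c}\mid Y_1).$$
The claim follows by induction, conditionally on $Y_1$.

In particular each $\mathbb I(Y_k;Y_{<k})$ is finite, so $\mu$ has a density with respect to the product of its marginals. Let $\xi$ be the square root of this density. It is a unit vector in the tensor product of the marginal $L^2$ spaces. Its largest Schmidt coefficient across the cut $(S,S^c)$ is at least $\mathrm{BC}(\mu,\mu_S\otimes\mu_{S^c})\ge e^{-D/2}$, where $\mu_S$ is the law of $Y_S$. So $\operatorname{tr}\rho_S^2\ge e^{-2D}\ge1-2D$, and (3) gives $\beta\ge\beta^4\ge1-6D$. As $\xi\ge0$, we may take each $v_k\ge0$. Therefore
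$$\sup_{\nu=\nu_1\otimes\dots\otimes\nu_n}\mathrm{BC}(\mu,\nu)\ge1-6D,\tag{4}$$
where each $\nu_k$ has a density with respect to the $k$th marginal.

*Step 2: from joint laws to conditional laws.* This is a Hellinger-process argument (compare Jacod and Shiryaev, 2003). Fix such a $\nu$. Let $\Xi$ be the square root of the ratio of the densities of $\nu$ and $\mu$, evaluated at $(Y_1,\dots,Y_n)$. Put $b_k=\mathrm{BC}(\mu_k,\nu_k)$ and $s=\sum_kh^2(\mu_k,\nu_k)=2\sum_k(1-b_k)$. We have $\mathbb E\Xi=\mathrm{BC}(\mu,\nu)$ and $\mathbb E\Xi^2\le1$.

The variable $\Xi$ is a product of $n$ factors, and the $k$th has conditional mean $b_k$ given $Y_{<k}$. Thus $\mathbb E[\Xi/\prod_kb_k]\le1$, with $0/0=0$. Since $1/\prod_kb_k\ge1+s/2$, we get $\mathbb E[\Xi s]\le2(1-\mathbb E\Xi)$. Also $\mathbb E(1-\Xi)^2\le2(1-\mathbb E\Xi)$. Using $1\le2\Xi+(1-\Xi)^2$,
$$\mathbb E\min\{1,s\}\le2\mathbb E[\Xi s]+\mathbb E(1-\Xi)^2\le6\big(1-\mathrm{BC}(\mu,\nu)\big).$$
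Take $u_k=\psi(\nu_k)$, and conclude by (4) and compactness of the unit sphere. ∎

The second lemma shows that a function of the state can be predictable and move quickly only if the chain is irreversible.

**Lemma 2.** *Let $F$ map $\mathcal X$ into the unit ball of a real separable Hilbert space. Suppose $\mathbb E|F(X_{3N})-P^{3N}F(X_0)|^2\le\varepsilon$. Then for $1\le j\le N$,*
$$\mathbb E|F(X_{2j})-F(X_0)|^2\le C\Big(\varepsilon+j\sqrt{\kappa\varepsilon/N}+\kappa_\circ\Big).$$

*Proof.* Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Hilbert-valued $L^2$ under the stationary law. Let $P^*(x,\cdot)$ be the law of $X_{-1}$ given $X_0=x$. Then $P^*$ is the adjoint of $P$, and $\kappa=\mathbb E\,h^2(P(X_0,\cdot),P^*(X_0,\cdot))$. For bounded $\varphi$, define
$$\mathcal V(\varphi)=\mathbb E|\varphi(X_1)-P\varphi(X_0)|^2=\langle\varphi,(I-P^*P)\varphi\rangle,$$
$$\mathcal D(\varphi)=\mathbb E|\varphi(X_2)-\varphi(X_0)|^2=\mathcal V(\varphi)+\mathcal V(P\varphi)+\|P^2\varphi-\varphi\|^2.\tag{5}$$
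The last equality is orthogonality of martingale increments. Note that $\mathcal V$ is a nonnegative quadratic form.

*Step 1: the antisymmetric part of $P$.* For laws $\mu,\nu$ and any vector $z$, Cauchy–Schwarz gives
$$\Big|\int\varphi\,d(\mu-\nu)\Big|\le h(\mu,\nu)\Big(2\int|\varphi-z|^2\,d(\mu+\nu)\Big)^{1/2}.$$
Take $\mu=P(x,\cdot)$, $\nu=P^*(x,\cdot)$ and $z=P\varphi(x)$. Since $X_1$ and $X_{-1}$ are independent given $X_0$, the last integral equals $\mathbb E[|\varphi(X_1)-\varphi(X_{-1})|^2\mid X_0=x]$. Averaging over $x$ and using Cauchy–Schwarz again,
$$\mathbb E\big|(P-P^*)\varphi(X_0)\big|\le\sqrt{2\kappa\,\mathcal D(\varphi)}.\tag{6}$$

*Step 2: a lead time at which predictions are rarely revised.* Let $v_s=\mathcal V(P^sF)$. By hypothesis,
$$\sum_{s<3N}v_s=\|F\|^2-\|P^{3N}F\|^2\le\varepsilon.$$
Averaging over $S\in\{0,\dots,N-1\}$ shows that some such $S$ satisfies
$$v_S+\frac1j\sum_{s=S}^{S+2j}v_s\le\frac{4\varepsilon}N=:v.$$
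Put $f=P^SF$ and $W=\sum_{i=0}^{j-1}P^{2i}f$. Then $|f|\le1$ pointwise. By Cauchy–Schwarz for the form $\mathcal V$,
$$\mathcal V(f)\le v,\qquad\mathcal V(W)\le j^2v,\qquad\mathcal V(PW)+\mathcal V(P^2W)\le j^2v.\tag{7}$$

*Step 3: the movement of $f$.* Let $E=\mathbb E|f(X_{2j})-f(X_0)|^2$. Because $f-P^{2j}f=(I-P^2)W$,
$$\frac E2=\langle f,(I-P^*P)W\rangle+\langle f,(P^*-P)PW\rangle\le jv+\sqrt{2\kappa\,\mathcal D(PW)}.\tag{8}$$
Here the first inner product is at most $\sqrt{\mathcal V(f)\mathcal V(W)}$, and the second is bounded using $|f|\le1$ and (6).

Next, $\|(P^2-I)PW\|^2=\|P(P^{2j}f-f)\|^2\le E$ by Jensen's inequality. So (5) and (7) give $\mathcal D(PW)\le j^2v+E$. Substituting into (8) and using $\sqrt{2\kappa E}\le E/4+2\kappa$, we obtain
$$E\le4jv+4j\sqrt{2\kappa v}+8\kappa.$$

If the chain is lazy, the event $X_1=X_0$ shows that $\|P\varphi-\varphi\|^2\le2\mathcal V(\varphi)$. Hence $\|P^2\varphi-\varphi\|^2\le8\mathcal V(\varphi)$, and $\mathcal D(PW)\le9j^2v$. In this case (8) gives $E\le2jv+6j\sqrt{2\kappa v}$.

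Finally, $\mathbb E|F(X_{t+S})-f(X_t)|^2=\sum_{s<S}v_s\le\varepsilon$ for every $t$. By stationarity, $\mathbb E|F(X_{2j})-F(X_0)|^2\le3E+6\varepsilon$. Since $jv\le4\varepsilon$, the lemma follows. ∎

We now apply Lemma 2 to a function that encodes an entire block of forecasts.

**Lemma 3.** *For $1\le j\le N$,*
$$\mathbb E\min\Big\{1,\sum_{t=1}^N|q_{t+2j}-q_t|^2\Big\}\le C\big(N\Delta+j\sqrt{\kappa\Delta}+\kappa_\circ\big).$$

*Proof.* Let $\Phi$ be the feature map of the Gaussian kernel, so that $\Phi(x)$ and $\Phi(y)$ have inner product $e^{-|x-y|^2/2}$. Its values are unit vectors, and
$$\tfrac12\min\{1,|x-y|^2\}\le|\Phi(x)-\Phi(y)|^2\le2\min\{1,|x-y|^2\}.\tag{9}$$
Let $Y_t=\Phi(q_{t+1},\dots,q_{t+N})$ and $Y_t'=\Phi(q'_{t+1},\dots,q'_{t+N})$. By (2), $\mathbb E|Y_t-Y_t'|^2\le8N\Delta$.

Apply Lemma 1 to the conditional law of $Z_1,\dots,Z_{4N}$ given $Z_{\le0}$. The corresponding $D$ has expectation at most $4N\Delta$. The vectors $u_k$ can be chosen measurably, as minimizers of a continuous function on a compact set. Thus $U=\Phi(u_{3N+1},\dots,u_{4N})$ is a function of $Z_{\le0}$ with $\mathbb E|Y_{3N}-U|^2\le288N\Delta$. It follows that
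$$\mathbb E|Y'_{3N}-U|^2\le\varepsilon:=600N\Delta.$$

The variable $Y_t'$ is a function of $Z_{>t}$. By the Markov property and stationarity, $\mathbb E[Y_t'\mid X_{\le t},Z_{\le t}]=F(X_t)$ for a fixed function $F$ with $|F|\le1$. Then $P^{3N}F(X_0)=\mathbb E[Y'_{3N}\mid X_{\le0},Z_{\le0}]$, which predicts $Y'_{3N}$ at least as well as $U$ does. By orthogonality,
$$\mathbb E|Y'_{3N}-F(X_{3N})|^2+\mathbb E|F(X_{3N})-P^{3N}F(X_0)|^2\le\varepsilon.$$
So Lemma 2 applies to $F$, and $\mathbb E|Y_t-F(X_t)|^2\le CN\Delta$ for all $t$. Together these give $\mathbb E|Y_{2j}-Y_0|^2\le C(N\Delta+j\sqrt{\kappa\Delta}+\kappa_\circ)$. Now use the lower bound in (9). ∎

*Proof of Theorem 1.* Fix integers $1\le\tau\le L\le N$ with $L^3\le uN\tau^2$. Put $x_i=q_{2i}$ and $\omega=N\Delta+\tau\sqrt{\kappa\Delta}+\kappa_\circ$. Define nonnegative variables by
$$a(j)^2=\sum_{i=1}^{2N}|x_{i+j}-x_i|^2,\qquad\bar a(j)^2=\min\Big\{1,\sum_{i=1}^{3N}|x_{i+j}-x_i|^2\Big\},\qquad a_*=\max_{1\le j\le\tau}a(j).$$
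Lemma 3, with window $6N$, gives $\mathbb E\,\bar a(j)^2\le C\omega$ for $1\le j\le2\tau$.

For $1\le j,l\le\tau$, the triangle inequality through $x_{i+j+l}$ gives $\min\{1,a(j)\}\le\bar a(j+l)+\bar a(l)$. Squaring and averaging over $l$ yields
$$\min\{1,a_*^2\}\le\frac4\tau\sum_{l=1}^{2\tau}\bar a(l)^2,\qquad\text{so}\qquad\mathbb E\min\{1,a_*^2\}\le C\omega.$$

Any shift $k\le L$ is a sum of at most $2L/\tau$ shifts of size at most $\tau$. Hence $\sum_{i=1}^N|x_{i+k}-x_i|^2\le(2L/\tau)^2a_*^2$. Writing $V_i=\sum_{k=1}^L|x_{i+k}-x_i|^2$, we get
$$\frac1N\sum_{i=1}^N\frac{V_i}u\le\frac{4L^3}{uN\tau^2}\,a_*^2\le4a_*^2.$$
By stationarity and concavity of $\min\{1,\cdot\}$, we conclude that $\mathbb E\min\{1,V_0/u\}\le C\omega$.

It remains to choose $N$ and $\tau$. We have used $\Delta$ only as an upper bound, so we may assume $\Delta>0$ and obtain the case $\Delta=0$ as a limit. Let $\rho=\min\{1,(u\Delta/\kappa)^{1/6}\}$, with $\rho=1$ if $\kappa=0$. Take $N=\lceil L/\rho^2\rceil$ and $\tau=\lceil\rho L/\sqrt u\rceil$. These satisfy the requirements above, and
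$$N\Delta\le2L\max\{\Delta,(\kappa\Delta^2/u)^{1/3}\},\qquad\tau\sqrt{\kappa\Delta}\le L(\kappa\Delta^2/u)^{1/3}+\sqrt{\kappa\Delta}.$$
With (1), this proves the theorem. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Put
$$\lambda=\Delta+(\kappa\Delta^2/\Gamma)^{1/3},\qquad\zeta=\sqrt{\kappa\Delta}+\kappa_\circ,\qquad\ell=\sqrt{\frac{\Gamma}{1/T+\lambda\log T}},\qquad\eta=\frac{\log(|\mathcal G|T)}\ell.$$
If $\ell<1$, the theorem follows from $\mathrm{Regret}(T)\le T$, so assume $\ell\ge1$. Fix a parity and relabel its timesteps $i=1,\dots,n$, where $n\le T$. Write $m_i(g)=m_i(C_i,g(C_i))$, and similarly $R_i(g)$.

*Step 1: a comparator with few switches.* For an interval $I$, let $V(I)=\sum_{i\in I}\|m_i-m_{\min I}\|_\infty^2$. Theorem 1 with $u=\Gamma$ gives
$$\mathbb P(V(I)>\Gamma)\le C(|I|\lambda+\zeta).$$
Start from $\{1,\dots,2^J\}$, where $n\le2^J<2n$. Repeatedly halve any interval with $|I|>\ell$ and $V(I)>\Gamma$. Let $S$ be the number of final intervals, and let $B$ be the total length of the final intervals with $V(I)>\Gamma$. All of the latter have the same deterministic length, which is at most $\ell$. Summing the probability bound over dyadic intervals,
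$$\mathbb ES\le1+CT(\lambda\log T+\zeta/\ell),\qquad\mathbb EB\le CT(\ell\lambda+\zeta).\tag{10}$$

On each final interval $I$, let $g_i^*$ be one fixed rule that is greedy for $m_{\min I}$ to within $1/T$. If $V(I)\le\Gamma$, this rule falls short of the benchmark on $I$ by at most
$$\frac{|I|}T+2\sqrt{\Gamma|I|}\le\frac{|I|}T+\ell+\frac{\Gamma|I|}\ell.$$
Therefore
$$\sum_{i=1}^n\Big[\max_am_i(C_i,a)-m_i(g_i^*)\Big]\le2+\ell S+2T\Gamma/\ell+B.\tag{11}$$

*Step 2: from forecasts to rewards.* Let $Q$ be the law of a sequence of rules that starts uniformly and is redrawn uniformly with probability $1/T$ at each step. A sequence with at most $S$ constant pieces has mass at least $(|\mathcal G|T)^{-S}$, because $T(1-1/T)^{T-1}\ge1$.

For a fixed sequence $\mathbf g$, the sum $M(\mathbf g)=\sum_i(m_i(g_i)-R_i(g_i))$ consists of martingale differences, each with conditional range of length one. Hoeffding's lemma gives $\mathbb E\sum_{\mathbf g}Q(\mathbf g)e^{\eta M(\mathbf g)-\eta^2n/8}\le1$. Keeping only the term $\mathbf g=\mathbf g^*$ and applying Jensen's inequality,
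$$\mathbb EM(\mathbf g^*)\le\ell\,\mathbb ES+\eta n/8\le\ell\,\mathbb ES+T\Gamma/\ell.\tag{12}$$

*Step 3: the algorithm.* Condition on the entire environment, which fixes the rewards and $\mathbf g^*$. On the chosen parity, Algorithm 1 is exponential weights over sequences of rules with prior $Q$. The usual inequality for nonnegative losses reads
$$\sum_i\Big(\sum_gw_i(g)\hat y_i(g)-\hat y_i(g_i^*)\Big)\le\frac{\log(1/Q(\mathbf g^*))}\eta+\frac\eta2\sum_i\sum_gw_i(g)\hat y_i(g)^2.$$
The loss estimates are unbiased, and each inner sum on the right has mean at most $K$. Hence
$$\mathbb E\sum_i\big[R_i(g_i^*)-R_i(C_i,A_i)\big]\le\ell\,\mathbb ES+T\Gamma/\ell.\tag{13}$$

Add (11)–(13), insert (10), and sum over both parities. This gives
$$\mathrm{Regret}(T)\le C\Big(\ell+\frac{T\Gamma}\ell+T\ell\lambda\log T+T\zeta\Big)\le CT\Big(\sqrt{\Gamma/T+\Gamma\lambda\log T}+\zeta\Big).$$
Theorem 2 follows, since $\sqrt{\Gamma\lambda}\le\sqrt{\Gamma\Delta}+(\Gamma\Delta)^{1/3}\kappa^{1/6}$ and $\sqrt{\kappa\Delta}\le\sqrt{\Gamma\Delta}$. ∎

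For Corollary 1 we use the main result of Zhang (2026). It provides a $K$-armed algorithm, not given $S$, with the following property. On every fixed reward table of length $n$, and for every $S$, its expected regret against each action sequence with at most $S$ constant pieces is at most $\mathrm{polylog}(Kn)\sqrt{SKn}$.

Run one copy on each parity. Since $\sqrt{SKn}\le\ell S+T\Gamma/\ell$, inequality (13) holds up to a polylogarithmic factor. The parameters $\ell$ and $\eta$ now appear only in the analysis, and the rest of the proof is unchanged. ∎

### A.3 Proof of Theorem 3

**Upper bounds.** Run Algorithm 1 with $\mathcal G=\mathcal A$, horizon $T_0=\lceil2/\delta\rceil$ and the bounds $\delta,\sigma$, restarting it every $T_0$ timesteps. By stationarity, Theorem 2 applies to each run. Completing the last run can only increase regret, and $T+T_0\le4T$. Since $\log(KT_0)\le C\Lambda$, both upper bounds follow.

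For the lower bounds we use the testing argument of Auer et al. (2002).

**Lemma 4.** *Let $J$ be uniform on $\mathcal A$, and let rewards be independent Bernoulli variables given $J$. Suppose that, before time $t$, their means depend on $J$ only on a fixed set of at most $L$ timesteps. At each such timestep $s$, let action $a$ have mean $\frac12+b_s\mathbf 1\{a=J\}$, where $b_s\in[0,b]$ is deterministic. If $b\le1/4$ and $b^2L\le K/32$, then every policy has $\mathbb P(A_t=J)\le3/4$.*

*Proof.* Let $\mathbb P_j$ be the law of $(H_t,A_t)$ given $J=j$, and let $\mathbb P_0$ be its law when all $b_s=0$. Let $N_j$ count the plays of $j$ on the fixed set. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4b^2\mathbb E_0N_j$ and $\sum_jN_j\le L$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_j\mathbb P_j(A_t=j)\le\frac1K+\sqrt{2b^2L/K}\le\frac34.\qquad∎$$

Throughout, note that $\Lambda\ge\log4$.

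**Abrupt changes.** Take $q=\delta/(8\Lambda)\le1/16$ and $b=\sqrt{Kq}/8\le1/8$. The chain is lazy and reversible, and
$$\Delta\le\mathbb H(X_1\mid X_0)\le q\log(eK/q)\le\delta.$$
With probability at least $1/2$, at most $L=2/q$ timesteps have passed since the latest redraw. Condition on the redraw times and on the values drawn before the latest one. On this event Lemma 4 applies, so $\mathbb P(A_t=X_t)\le7/8$ overall. Meanwhile $\max_am_t(a)\ge\frac12+(1-q)b$. Each timestep therefore contributes regret at least $b/16$, and
$$\mathcal R\ge\mathcal R_{\rm lazy}\ge c\sqrt{K\delta/\Lambda}.\tag{14}$$

**Seasons with random timing.** If $\sigma<K\delta$, then $\Psi\le2\sqrt{K\delta}$, and (14) already gives $\mathcal R_{\rm lazy}\ge\Psi/(C\Lambda)$. Otherwise set
$$p=\sigma/2,\qquad B=\lceil8\Lambda/\delta\rceil,\qquad n_0=(Kp^2B/\delta)^{1/3}.$$
Since $\sigma\ge K\delta$ and $\delta\le1/K$, we have $n_0\ge\max\{1,Kp\}$. Let $n$ be the least even integer with $n\ge n_0$, so that $n\le3n_0$. Use $T+3$ arcs and put $b^2=Kp/(64n)$. Then
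$$c\,(K\delta)^{1/3}\sigma^{1/6}\Lambda^{-1/6}\le b\le1/8.$$
The chain is lazy, its uniform law is stationary, and $\kappa=2p=\sigma$.

We first bound the information for an arbitrary fixed choice of favored actions. Let
$$I=\mathbb I(Z_0;X_0\mid Z_{<0})=\mathbb H(Z_0\mid Z_{<0})-\mathbb H(Z_0\mid X_0).$$
Given $X_0$, the signal $Z_0$ is independent of $Z_{\ne0}$. As $\mathcal Z$ is finite, it follows that $\Delta\le I$.

To bound the entropy rate of $Z$, reveal the state at all multiples of $B$. This costs at most $\log(B+1)/B$ per timestep. Let $s$ be the last multiple of $B$ with $s\le t$, and predict $Z_t$ by independent Bernoulli variables with means $\mu(X_s+p(t-s))$. The position error has mean square at most $pB$. The map $\mu$ is $(2b/n)$-Lipschitz into Euclidean space, with coordinates in $[\frac12,\frac34]$. On that range, $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le\frac{16}3(x-y)^2$. Hence $\mathbb H(Z_t\mid X_s)-\mathbb H(Z_t\mid X_t)\le22b^2pB/n^2$, and
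$$I\le\frac{\log(B+1)}B+\frac{22Kp^2B}{64n^3}\le\frac\delta2+\frac\delta2.$$
So the environment belongs to the class. Pinsker's inequality also gives $\mathbb E\|\mu(X_t)-m_t\|_\infty\le\sqrt{I/2}\le\sqrt\delta$.

Now fix a policy and draw the favored actions independently and uniformly. The chain cannot leave an arc and return to it within $T$ timesteps. Given $X_t$, the time already spent on the current visit to its arc has mean at most $n/p$. It is therefore at most $L=2n/p$ with conditional probability at least $1/2$, and $b^2L=K/32$.

On that event, condition on the path of the chain and on the favored actions of the other arcs. By Lemma 4, the agent misses the current favored action with probability at least $1/4$. The advantage of that action is a function of $X_t$ with mean $b/2$. Thus $\mathbb E[\max_a\mu_a(X_t)-R_t(A_t)]\ge b/16$ for each $t\le T$.

It follows that some fixed choice of favored actions gives regret at least $T(b/16-\sqrt\delta)$. So $\mathcal R_{\rm lazy}\ge b/16-\sqrt\delta$. By (14), $\sqrt\delta\le C\sqrt\Lambda\,\mathcal R_{\rm lazy}$, and hence $b\le C\sqrt\Lambda\,\mathcal R_{\rm lazy}$. Combining this with (14),
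$$\mathcal R\ge\mathcal R_{\rm lazy}\ge\Psi/(C\Lambda).$$

**A fixed schedule.** Use a cycle of $T+2$ sites with a uniform starting point. The signal is determined by its past, so $\Delta=0$. On the cycle, $P(x,\cdot)$ and $P^*(x,\cdot)$ are mutually singular, so $\kappa=2\cdot\sigma/2=\sigma$.

Draw the favored actions independently and uniformly. On the cycle the benchmark earns $1$. No site is visited twice, so any policy earns $1/K$ on average. Hence $\mathcal R\ge\frac\sigma2(1-1/K)\ge\sigma/4$.

Finally, $K\le1/\delta\le T$, so all three chains have polynomially many states in $T$. ∎

### A.4 Proof of Proposition 1

We suppress the contexts. Let $A_t^*$ maximize $\mathbb E[R_t(a)\mid H_t,Z_{>t}]$ over $a$. The agent draws $A_t$ from the conditional law of $A_t^*$ given $H_t$, which is predictive sampling with target $Z_{>t}$. By Jensen's inequality, (1) and (2),
$$\mathbb ER_t(A_t^*)\ge\mathbb E\max_am_t'(a)\ge\mathbb E\max_am_t(a)-2\sqrt\Delta.$$

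Let $O_t=(A_t,R_t(A_t))$. Conditionally on $H_t$, the mean of $R_t(A_t^*)-R_t(A_t)$ is
$$\sum_a\mathbb P(A_t^*=a)\big(\mathbb E[R_t(a)\mid A_t^*=a]-\mathbb ER_t(a)\big).$$
As in Russo and Van Roy (2016), Cauchy–Schwarz and Pinsker's inequality give
$$\big(\mathbb E[R_t(A_t^*)-R_t(A_t)]\big)^2\le\frac K2\,\mathbb I(A_t^*;O_t\mid H_t)\le\frac K2\,\mathbb I(Z_{>t};O_t\mid H_t).$$
By the chain rule,
$$\mathbb I(Z_{>t};O_t\mid H_t)=\mathbb I(Z_{>t};H_{t+1})-\mathbb I(Z_{\ge t};H_t)+\mathbb I(Z_t;H_t\mid Z_{>t}).$$
The history $H_t$ is generated from $Z_{<t}$ using independent randomness, so the last term is at most $\Delta$. The other two terms telescope to $\mathbb I(Z_{>T};H_{T+1})$. This is at most $\log|\mathcal X|$, because $Z_{>T}$ and $H_{T+1}$ are independent given $X_T$. Summing over $t$ and applying Cauchy–Schwarz completes the proof. ∎
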